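# The Limits of Greedy Sensor Selection for Bounded Uncertainty Sensing Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the bounded uncertainty model, each sensor confines a target to a convex set, and the error is the volume of the intersection of the selected sets. A few well-chosen sensors are always competitive with all sensors. We determine how many are needed when they are chosen greedily. First, we show that no fixed number suffices, even in the plane: for every $k$ there are half-plane measurements, three of which give the best possible estimate, for which $k$ greedy steps are worse by an arbitrarily large factor. Next, we consider measurements in $\mathbb R^d$ that are symmetric about a common point up to a fixed factor $\sigma$. Here the worst-case ratio is finite after $2^d-1$ greedy steps and infinite after $2^d-2$. If each sensor observes at most $r$ linear coordinates, the exact threshold is $\binom d1+\dots+\binom dr$. Finally, for fixed $d\ge2$, the worst-case number of greedy steps needed for ratio $1+\varepsilon$ is $\Theta(\log\sigma+\varepsilon^{-(d-1)/2})$.

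**Note to Practitioners**

Repeatedly adding the most helpful sensor is a natural rule when time is short. Its guarantees depend on whether the measurements are roughly centered at a common point. Without centering, no fixed budget is safe. With centering, a fixed budget is safe, but it can be exponential in the number of state variables. These are worst-case statements, and our constants at the threshold are large.

**Index Terms**

Sensor selection, greedy algorithm, lower bounds, quantitative Helly theorems, D-optimal design

## I. INTRODUCTION

This paper studies the greedy algorithm for selecting sensors whose measurements are convex sets. Measurements are combined by intersection, and the goal is to obtain a small intersection from few sensors.

Isler and Bajcsy [1] proved that, in the plane, six sensors give at most twice the area obtained from all sensors. For smaller budgets their algorithm enumerates subsets. As a real-time alternative they proposed adding, at each step, the sensor that reduces the area most. In their simulations this rule did well on average and badly on some instances, and they gave no bound for it. It is natural to ask whether their theorem extends to the greedy rule, perhaps with six and two replaced by larger constants.

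Isler and Magdon-Ismail [2] reduced six sensors to four and treated higher dimensions. Such statements are quantitative Helly theorems. In $\mathbb R^d$, some $2d$ sets approximate the volume of the whole intersection within a factor depending only on $d$ [3], [4], and some $O_d(\varepsilon^{-(d-1)/2})$ sets approximate it within $1+\varepsilon$ [5]. These results do not analyze the greedy choice.

The usual analysis of greedy selection rests on submodularity [6]. It applies to the volume removed and, for Gaussian sensors, to the log-determinant [7], [8]. The resulting bounds on the remaining error depend on the initial uncertainty. For selecting $k$ vectors of maximum volume, Çivril and Magdon-Ismail [9] proved a ratio of $k!$ with no such dependence; see also [10]. Vectors correspond to sensors that observe a single coordinate, so the case $r=1$ of our threshold is essentially known.

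We prove three results that, to our knowledge, are new.

- For half-planes, the greedy ratio is unbounded for every budget (Theorem 3).
- For nearly symmetric measurements of rank at most $r$, the ratio becomes bounded at exactly $\sum_{s=1}^r\binom ds$ steps (Theorem 6). For $r=d$, greedy selection thus needs $2^d-1$ sensors where a good selection needs at most $2d$.
- In fixed dimension, the number of additional steps caused by asymmetry is logarithmic in the asymmetry (Theorem 7).

In Section III we apply the threshold to cameras. In Section IV we extend it to Gaussian sensors and show that selecting in batches of fixed size does not remove the exponential lower bound.

**Notation**

We write $[n]=\{1,\dots,n\}$. A convex body is a compact convex set with nonempty interior. A set $Z$ is symmetric if $Z=-Z$. For a positive semidefinite (PSD) matrix $A$, let $E(A)=\{x:x^{\mathsf T}Ax\le1\}$. We write $A\preceq M$ if $M-A$ is PSD, and $\|\cdot\|$ for the operator norm. For $1\le r\le d$, let
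$$N(d,r)=\sum_{s=1}^r\binom ds .$$

## II. THE GREEDY SENSOR SELECTION PROBLEM

### A. Sensing model

An instance consists of a convex body $W\subset\mathbb R^d$, known to contain the target, and closed convex measurements $K_1,\dots,K_n$. For $T\subseteq[n]$, let
$$\mu(T)=W\cap\bigcap_{i\in T}K_i .$$
We assume that $C=\mu([n])$ has positive volume. The formulation in [1] has no region $W$. Our examples transfer to it by using the polytopes $K_i\cap W$ as measurements.

The greedy algorithm starts from $P_0=W$. At step $j$ it selects an unused sensor $i$ that minimizes $\operatorname{vol}(P_{j-1}\cap K_i)$ and sets $P_j=P_{j-1}\cap K_i$. Ties are broken arbitrarily, and $P_j=C$ for $j\ge n$. We study
$$\rho_k=\operatorname{vol}(P_k)/\operatorname{vol}(C).$$
An upper bound on $\rho_k$ also bounds the ratio to the best $k$ sensors. The two ratios coincide when some $k$ sensors already yield $C$.

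A *cylinder of rank at most $r$* is a symmetric closed convex set with nonempty interior that is invariant under translation by a subspace of codimension at most $r$. It models a sensor that observes at most $r$ linear coordinates.

**Definition 1:** Let $\sigma\ge1$. An instance is *$(\sigma,r)$-balanced* if, for some choice of origin, there are a symmetric convex body $W'$ and cylinders $Z_i$ of rank at most $r$ such that
$$W'\subseteq W\subseteq\sigma W',\qquad Z_i\cap W'\subseteq K_i\cap W\subseteq\sigma Z_i\quad(i\in[n]).$$
We abbreviate $(\sigma,d)$-balanced to *$\sigma$-balanced*. An instance is *centered* if $W$ and all $K_i$ are symmetric.

Centered instances are $1$-balanced. Every instance is $\sigma$-balanced for some $\sigma$: take $W'$ and all $Z_i$ to be one small ball inside $C$.

### B. No budget suffices in the plane

We construct a self-similar sequence of triangles that the greedy algorithm is forced to follow. Fix $a\ge5$. For integers $l$ and $j$, define
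$$H_l=\{(x,y):(-a)^l(x+ly)\le1\},\qquad \Delta_j=H_{j-2}\cap H_{j-1}\cap H_j .$$
The linear map $\varphi(x,y)=-a(x+y,\,y)$ satisfies $H_{l+1}=\varphi^{-1}(H_l)$, and hence $\Delta_{j+1}=\varphi^{-1}(\Delta_j)$.

**Lemma 2:** Each $\Delta_j$ is a triangle. We have $\Delta_j\cap H_{j+1}=\Delta_{j+1}$, and this set has area $a^{-2}\operatorname{vol}(\Delta_j)$. For every $l\ge j+2$,
$$\operatorname{vol}(\Delta_j\cap H_l)>a^{-2}\operatorname{vol}(\Delta_j).$$

**Proof:** By self-similarity we may take $j=1$. The boundary lines of $H_{-1},H_0,H_1$ meet pairwise at
$$p=\Big(1,\,-1-\frac1a\Big),\qquad q=(1,\,a+1),\qquad s=\frac12\Big(-a-\frac1a,\ a-\frac1a\Big).$$
Each point satisfies the third inequality strictly, so $\Delta_1$ is the triangle $pqs$. The side $pq$ lies on $\partial H_0$, and $ps$ lies on $\partial H_1$.

Fix $l\ge2$ and put $g(x,y)=x+ly$, so that $\partial H_l$ is the line $g=(-a)^{-l}$. Direct substitution gives
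$$g(q)-g(p)=\frac{l(a+1)^2}{a},\qquad g(s)-g(p)=\frac{(l-1)(a+1)^2}{2a},$$
$$m:=(-a)^{-l}-g(p)=(l-1)\Big(1+\frac1a\Big)+\frac1a+(-a)^{-l}.$$
In particular, $(l-1)(1+1/a)<m<l(1+1/a)$. Set $f=m/(g(q)-g(p))$ and $f'=m/(g(s)-g(p))$. Then
$$\frac{l-1}{l(a+1)}<f<\frac1{a+1},\qquad \frac2{a+1}<f'<\frac4{a+1}<1 .$$
Thus $\partial H_l$ crosses $pq$ and $ps$. It cuts off a corner at $p$ that contains the fraction $ff'$ of the area. The half-plane $H_l$ keeps this corner if $l$ is even and discards it if $l$ is odd.

If $l=2$, the corner is $H_0\cap H_1\cap H_2=\Delta_2$. Here $m=(1+1/a)^2$, so $f=1/(2a)$, $f'=2/a$ and $ff'=a^{-2}$.

If $l\ge4$ is even, the fraction kept is
$$ff'>\frac{2(l-1)}{l(a+1)^2}\ge\frac3{2(a+1)^2}>\frac1{a^2},$$
where the last step uses $a\ge5$.

If $l$ is odd, the fraction kept is $1-ff'>5/6>a^{-2}$. ∎

**Theorem 3:** For every $n\ge3$ and $a\ge5$, there are a triangle $W$ and $n$ half-planes such that three of the half-planes yield $C$, while
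$$\rho_k=a^{2(n-k)}\qquad(0\le k\le n).$$
For $a=5$, the instance is $10^{n+2}$-balanced.

**Proof:** Take $W=\Delta_1$ and $K_i=H_{i+1}$. By Lemma 2 and induction, the unique greedy choice at step $k$ is $K_k$, and $P_k=\Delta_{k+1}$. Hence $C=\Delta_{n+1}=K_{n-2}\cap K_{n-1}\cap K_n$, and the formula for $\rho_k$ follows.

Now let $a=5$. The origin lies in $H_l$ at distance $5^{-l}/\sqrt{1+l^2}$ from the boundary. For $-1\le l\le n+1$ this is at least $10^{-(n+1)}$. So $C$ contains the disk of that radius about the origin, whereas $W$ lies in the disk of radius $10$. Use the small disk as $W'$ and as every $Z_i$. ∎

Thus, for every budget $k\ge3$, the greedy algorithm has no finite approximation ratio for the planar problem of [1]. The example can be realized within $W$ by identical cameras whose measurements are wedges of any fixed angle less than $\pi$. Place one side of the wedge along $\partial H_l$ and move the apex far away. The target, at the origin, is then close to the edge of each wedge.

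### C. An exponential lower bound for centered measurements

We next show that greedy selection can be slow even for concentric axis-parallel boxes. For later use, we allow *batches of size $b$*: each round adds the best set of $b$ unused sensors, or all remaining sensors if fewer are left. The ordinary algorithm has $b=1$.

**Lemma 4:** Let $S_1,\dots,S_n$ be nonempty subsets of $[d]$ of size at most $r$. Suppose no $S_m$ is contained in the union of at most $b$ later sets. For every $L>0$ there is a centered, $(1,r)$-balanced instance with $n$ sensors such that:

(i) the greedy algorithm with batches of size $b$ selects the sensors in the order $1,\dots,n$;

(ii) $\operatorname{vol}\mu([k])\ge e^L\operatorname{vol}(C)$ for all $k<n$;

(iii) some set of at most $d$ sensors yields $C$.

**Proof:** Let $w_j=L(d+1)^{n-j}$, so that $d\sum_{l>m}w_l=w_m-L$. For $c\in[d]$ and $0\le j\le n$, put
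$$h_j(c)=\sum_{l\le j,\ c\in S_l}w_l .$$
Take $W=[-1,1]^d$ and
$$K_j=\{x:|x_c|\le e^{-h_j(c)}\text{ for all }c\in S_j\}.$$
Then $\operatorname{vol}\mu(T)=2^de^{-F(T)}$, where
$$F(T)=\sum_{c=1}^d\max\{h_l(c):l\in T,\ c\in S_l\}$$
and an empty maximum is zero. In particular, $F([j])=\sum_ch_j(c)$.

Suppose $T$ omits $m$ and contains at most $b$ indices larger than $m$. Some $c_0\in S_m$ lies in none of the corresponding later sets, so its term in $F(T)$ is at most $h_{m-1}(c_0)=h_m(c_0)-w_m$. The term of any other $c$ is at most $h_m(c)+\sum_{l>m}w_l$. Summing gives
$$F(T)\le F([m])-L. \tag{1}$$

Assume that $[j-1]$ has been selected. Any batch other than the next consecutive one omits an index $m$ of that consecutive batch. By (1) and the monotonicity of $F$, it is strictly worse. This proves (i).

For (ii), note that $F([n])-F([k])\ge w_n=L$. For (iii), choose for each coordinate the last sensor that constrains it, if there is one. ∎

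For $b=1$, list all nonempty subsets of $[d]$ of size at most $r$ in order of nonincreasing size. No set is contained in a later one, so Lemma 4 applies with $n=N(d,r)$.

### D. The exact threshold

The construction above stops when it runs out of coordinate subspaces. General measurements have infinitely many orientations, so one might expect longer examples. We show that there are none.

Let $M$ be positive definite and $A$ be PSD. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $M^{-1/2}AM^{-1/2}$, and define
$$\nu(M,A)=\prod_{s=1}^d\max\{1,\lambda_s\}^{1/2}.$$
Since $\det(M+A)/\det M=\prod_s(1+\lambda_s)$, we have
$$\nu(M,A)^2\le\frac{\det(M+A)}{\det M}\le2^d\,\nu(M,A)^2. \tag{2}$$
Also, $A\preceq\nu(M,A)^2M$, and $\nu(M,A)=1$ whenever $A\preceq M$.

For a $d\times d$ matrix $X$, let $\Gamma(X)$ be the block diagonal matrix whose $s$-th block, for $s=1,\dots,r$, is the matrix of all $s\times s$ minors of $X$. Its order is $N(d,r)$. We use two standard facts.

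**Property 1 ([11]):** $\Gamma(XY)=\Gamma(X)\Gamma(Y)$. The norm of the $s$-th block of $\Gamma(X)$ is the product of the $s$ largest singular values of $X$.

**Property 2 (John's theorem [12]):** For every cylinder $Z$ of rank at most $r$, there is a PSD matrix $A$ of rank at most $r$ with $E(A)\subseteq Z\subseteq\sqrt d\,E(A)$. If $Z$ is bounded, then $A$ is positive definite.

For unbounded $Z$, Property 2 follows by applying John's theorem orthogonally to the largest subspace contained in $Z$. By Property 1, if $A$ has rank at most $r$, then
$$\nu(M,A)=\max\{1,\ \|\Gamma(M^{-1/2})\,\Gamma(A^{1/2})\|\}. \tag{3}$$

The next lemma says that $N(d,r)+1$ nearly greedy steps cannot all make large progress. Its proof is a quantitative form of the exterior algebra argument used by Lovász [13] and Frankl [14] for Bollobás-type inequalities. Reducing PSD factors to vectors in order to exploit a triangular pattern also appears in Lee and Theis [15].

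**Lemma 5:** Let $N=N(d,r)$ and $\beta\ge1$. Let $A_0$ be positive definite, and let $A_1,\dots,A_{N+1}$ be PSD of rank at most $r$. Put $M_j=A_0+\dots+A_j$ and $\nu_j=\nu(M_{j-1},A_j)$. Suppose that
$$\nu(M_{j-1},A_l)\le\beta\nu_j\qquad(1\le j<l\le N+1).$$
Then $\beta\nu_j\le(1+\beta)^{N+1}$ for some $j\in[N+1]$.

**Proof:** Let $\nu_*=\min_j\nu_j$. We may assume $\nu_*>1$. By (3), there are unit vectors $u_j,v_j\in\mathbb R^N$ with
$$u_j^{\mathsf T}\,\Gamma(M_{j-1}^{-1/2})\,\Gamma(A_j^{1/2})\,v_j=\nu_j .$$
Define a square matrix $B$ of order $N+1$ by
$$B_{jl}=\Big(\nu_j^{-1}u_j^{\mathsf T}\,\Gamma(M_{j-1}^{-1/2})\Big)\Big(\Gamma(A_l^{1/2})\,v_l\Big).$$
The first factor depends only on $j$ and the second only on $l$. Both have $N$ entries, so $B$ has rank at most $N$.

By construction, $B_{jj}=1$. For $l>j$, the hypothesis and (3) give $|B_{jl}|\le\beta$. For $l<j$ we have $A_l\preceq M_{j-1}$, so (3) gives $|B_{jl}|\le1/\nu_*$.

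Choose $z$ with $Bz=0$ and $\sum_l|z_l|=1$, and put $t_j=\sum_{l\ge j}|z_l|$. Row $j$ gives $|z_j|\le\beta t_{j+1}+1/\nu_*$, and hence
$$t_j\le(1+\beta)t_{j+1}+1/\nu_* .$$
Iterating from $t_{N+2}=0$, we obtain
$$1=t_1\le\frac{(1+\beta)^{N+1}-1}{\beta\nu_*}.\qquad∎$$

**Theorem 6:** Fix $1\le r\le d$ and $\sigma\ge1$, and let $N=N(d,r)$. The supremum of $\rho_k$ over all $(\sigma,r)$-balanced instances in $\mathbb R^d$ is finite if and only if $k\ge N$. More precisely:

(i) for $k<N$, the ratio $\rho_k$ is unbounded, even on centered instances in which at most $d$ sensors yield $C$;

(ii) every $(\sigma,r)$-balanced instance satisfies
$$\rho_N\le(1+\beta)^{d(N+1)+1},\qquad\text{where }\beta=\big(\sigma\sqrt{2d(N+2)}\big)^d .$$

**Proof:** Part (i) is Lemma 4, applied to the list of subsets given after its proof.

For (ii), assume $n>N$, since otherwise $\rho_N=1$. Number the sensors in the order in which they are selected. Apply Property 2 to $W'$ and to the $Z_i$, obtaining $A_0$ and $A_1,\dots,A_n$. Put $M(T)=A_0+\sum_{i\in T}A_i$ and $M_j=M([j])$.

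Let $|T|\le N+1$. A point of $E(M(T))$ lies in $W'$ and in each $Z_i$ with $i\in T$, and hence in $\mu(T)$. Conversely, a point $x\in\mu(T)$ satisfies $x^{\mathsf T}A_ix\le\sigma^2d$ for each $i\in T\cup\{0\}$. Therefore
$$E(M(T))\subseteq\mu(T)\subseteq\sigma\sqrt{d(N+2)}\;E(M(T)). \tag{4}$$

Put $\gamma=(\sigma\sqrt{d(N+2)})^d$, so that $\beta=2^{d/2}\gamma$. For $j\le N+1$ and $i\ge j$, the greedy rule gives $\operatorname{vol}(P_j)\le\operatorname{vol}(P_{j-1}\cap K_i)$. The volume of $E(M)$ is proportional to $(\det M)^{-1/2}$, so (4) implies
$$\det(M_{j-1}+A_i)\le\gamma^2\det M_j .$$
By (2),
$$\nu(M_{j-1},A_i)\le\beta\,\nu(M_{j-1},A_j). \tag{5}$$
This also holds for $0\le i<j$, where the left side equals one.

Let $G=(1+\beta)^{N+1}$. By Lemma 5, the right side of (5) is at most $G$ for some $j\le N+1$. For this $j$,
$$A_i\preceq G^2M_{j-1}\qquad(0\le i\le n). \tag{6}$$
Thus $G^{-1}E(M_{j-1})$ lies in $W'$ and in every $Z_i$, and hence in $C$. Using (4) again,
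$$\operatorname{vol}(P_N)\le\operatorname{vol}(P_{j-1})\le\gamma\operatorname{vol}E(M_{j-1})\le\gamma G^d\operatorname{vol}(C).$$
Since $\gamma\le1+\beta$, the bound follows. ∎

### E. Beyond the threshold

For $0<\varepsilon\le1$, let $k_d(\sigma,\varepsilon)$ be the least $k$ such that $\rho_k\le1+\varepsilon$ on every $\sigma$-balanced instance in $\mathbb R^d$. Theorems 3 and 6 determine its dependence on $\sigma$. Its dependence on $\varepsilon$ follows by a standard greedy argument from two known facts. In both, $d\ge2$ and $\kappa=(d-1)/2$.

**Property 3 ([5, Theorem 3.1], with [16]):** Let $0<\eta\le1$. If finitely many convex bodies intersect in a convex body $C$, then some $O_d(\eta^{-\kappa})$ of them have an intersection of volume at most $(1+\eta)\operatorname{vol}(C)$.

**Property 4 (see [17]):** A polytope with at most $m$ facets that contains the unit ball has at least $1+\Omega_d(m^{-1/\kappa})$ times the volume of the ball.

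**Theorem 7:** For fixed $d\ge2$, uniformly in $\sigma\ge1$ and $0<\varepsilon\le1$,
$$k_d(\sigma,\varepsilon)=\Theta_d\big(\log\sigma+\varepsilon^{-(d-1)/2}\big).$$

**Proof:** Let $\delta_j=\rho_j-1$, and suppose $\delta_j>0$. Apply Property 3 to the sets $K_i\cap W$ with $\eta=\min\{1,\delta_j\}/2$. Together, the resulting $O_d(\eta^{-\kappa})$ sensors remove at least $\delta_j\operatorname{vol}(C)/2$ from $P_j$. One of them removes at least an equal share, and the greedy choice does no worse. Hence, for some $\theta=\theta(d)\in(0,1)$,
$$\delta_{j+1}\le\delta_j\big(1-\theta\min\{1,\delta_j\}^{\kappa}\big).$$

By Theorem 6, $\log\rho_{2^d-1}=O_d(1+\log\sigma)$. So $\delta_j\le1$ after $O_d(1+\log\sigma)$ steps. From then on, as long as $\delta_{j+1}>0$, the inequality $(1-x)^{-\kappa}\ge1+\kappa x$ gives $\delta_{j+1}^{-\kappa}\ge\delta_j^{-\kappa}+\kappa\theta$. Another $O_d(\varepsilon^{-\kappa})$ steps therefore suffice.

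For the lower bound, note first that $k_d(\sigma,\varepsilon)\ge1$. Take the instance of Theorem 3 with $a=5$, and form the product of all its sets with $[-1,1]^{d-2}$. This shows that $k_d(\sigma,\varepsilon)\ge n$ whenever $n\ge3$ and $\sigma\ge10^{n+2}$. Thus $k_d(\sigma,\varepsilon)=\Omega(\log\sigma)$.

Next, take $W=[-1,1]^d$ and enough slabs circumscribed about the unit ball that $C$ has at most $1+\varepsilon$ times its volume. This instance is centered. If $\rho_k\le1+\varepsilon$, then $P_k$ has at most $2k+2d$ facets and at most $1+3\varepsilon$ times the volume of the ball. Property 4 gives $k+d=\Omega_d(\varepsilon^{-\kappa})$, so $k_d(\sigma,\varepsilon)=\Omega_d(\varepsilon^{-\kappa})$. ∎

On centered instances, a few extra steps greatly reduce the constant of Theorem 6.

**Corollary 8:** On every centered instance in $\mathbb R^d$, $d\ge2$, we have $\rho_k\le e\,d^d$ after $k=2^d+O(d^2)$ steps.

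**Proof:** Suppose $P_j\ne C$, and let $t\in(0,1)$ be the largest number with $tP_j\subseteq C$. Then $t\le\rho_j^{-1/d}$, and $tP_j$ touches the boundary of some $K_i$. Let $u$ be an outer normal of $K_i$ at a touching point, and let $p$ maximize $\langle u,\cdot\rangle$ on $P_j$. By symmetry,
$$K_i\subseteq\{x:|\langle u,x\rangle|\le t\langle u,p\rangle\}.$$
Let $P^+=\{x\in P_j:\langle u,x\rangle>0\}$. The set $tp+(1-t)P^+$ and its negative are disjoint subsets of $P_j\setminus K_i$. Therefore
$$\rho_{j+1}\le\big(1-(1-t)^d\big)\rho_j\le d\,\rho_j^{1-1/d}. \tag{7}$$
Equivalently, $\ln(\rho_{j+1}/d^d)\le(1-1/d)\ln(\rho_j/d^d)$. Theorem 6 gives $\ln\rho_{2^d-1}=O(d^32^d)$, so $O(d^2)$ further steps bring $\ln(\rho_j/d^d)$ below one. ∎

## III. AN APPLICATION: CAMERAS IN THE PLANE AND IN SPACE

Consider a pinhole camera in $\mathbb R^d$. Place the origin at the estimated target position. Choose linear coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ in which $z$ measures depth and the camera center is $(0,-D)$. Suppose the image error is a symmetric convex body $Q$ around the projection of the estimate. The measurement is then the cone
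$$K=\{(y,z):z\ge-D,\ y\in(D+z)Q\}.$$
Call the camera *distant* if $|z|\le D/2$ throughout $W$. The coordinates, $D$ and $Q$ may differ between cameras.

**Corollary 9:** Suppose $W$ is symmetric about the estimate and all sensors are distant cameras of the above form. Then two greedy steps in the plane, and six in three-dimensional space, give an error within an absolute constant factor of the error from all cameras.

**Proof:** The cylinder $Z=(D/2)Q\times\mathbb R$ has rank $d-1$ and satisfies $Z\cap W\subseteq K\cap W\subseteq3Z$. So the instance is $(3,d-1)$-balanced. Apply Theorem 6, with $N(2,1)=2$ and $N(3,2)=6$. ∎

Six is best possible for general rank-two sensors in space. We do not claim that it is best possible for identical cameras. By the remark after Theorem 3, the assumption that the cones are centered cannot be dropped.

## IV. EXTENSIONS

### A. Selecting several sensors at a time

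Batches of size $b$ are a compromise between greedy selection and enumeration. For fixed $b$, the lower bound remains exponential.

**Corollary 10:** Let $n=\lfloor\exp(d/(e(b+1)^2))\rfloor$, and suppose $n>b$. For every $R$ there is a centered instance in $\mathbb R^d$ in which at most $d$ sensors yield $C$, but greedy selection in batches of size $b$ has ratio at least $R$ until it has used $n$ sensors.

**Proof:** We use the standard random construction of cover-free families (see [18] for such families). Put each coordinate into each of $S_1,\dots,S_n$ independently with probability $1/(b+1)$. A coordinate lies in a given set and in none of $b$ given others with probability at least $1/(e(b+1))$. So the probability that some set is covered by $b$ others is less than
$$n^{b+1}\exp\Big(-\frac d{e(b+1)}\Big)\le1 .$$
Choose a family in which no set is so covered. Its sets are nonempty, and Lemma 4 applies with $r=d$ and $e^L\ge R$. ∎

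### B. Gaussian sensing models

In Bayesian D-optimal design, the prior has a positive definite information matrix $A_0$, and sensor $i$ has a PSD information matrix $A_i$. The objective is to maximize $\det M(T)$, where $M(T)=A_0+\sum_{i\in T}A_i$. The greedy algorithm adds the unused sensor that increases the determinant most.

**Corollary 11:** Fix $1\le r\le d\le k$. Over all instances in $\mathbb R^d$ whose sensors have rank at most $r$, the ratio of the best determinant with $k$ sensors to the greedy determinant is bounded if and only if $k\ge N(d,r)$.

**Proof:** Write $N=N(d,r)$. Let $k\ge N$, and assume there are more than $k$ sensors, since otherwise all are selected. By (2), the greedy choices satisfy (5) with $\beta=2^{d/2}$. Lemma 5 then gives (6) with $G=(1+2^{d/2})^{N+1}$. Hence $M(T)\preceq(k+1)G^2M_k$ whenever $|T|\le k$, and the ratio is at most $((k+1)G^2)^d$.

Now let $d\le k<N$, and use the data of Lemma 4 with $b=1$ and $n=N$. Let $A_0=I$. Let $A_j$ be diagonal, with entry $e^{2h_j(c)}$ for $c\in S_j$ and zero elsewhere. Then
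$$2F(T)\le\ln\det M(T)\le2F(T)+d\ln(N+1).$$
If $2L>d\ln(N+1)$, then (1) forces the greedy order $1,\dots,N$. Some set of at most $d$ sensors attains $F([N])\ge F([k])+L$. The ratio is therefore at least $e^{2L}/(N+1)^d$, which is unbounded in $L$. ∎

## V. CONCLUDING REMARKS

We asked whether a constant number of sensors still suffices when they are chosen greedily. For general convex measurements it does not, already in the plane. For measurements of bounded asymmetry and rank at most $r$ it does, and the required number is exactly $N(d,r)$.

The centered hard instances use an enormous range of scales, and this is unavoidable. By (7), a centered instance with $\rho_0>e$ reaches ratio $e\,d^d$ within $\lceil d\ln\ln\rho_0\rceil$ steps. The planar instance is much milder, since each extra step costs only a factor of $25$ in the initial ratio.

Two questions remain. The first is the true worst-case ratio at step $2^d-1$ on centered instances, for which our bound is doubly exponential in $d$. The second is the smallest batch size that gives a bounded ratio in a bounded number of rounds without any balance assumption. For $d\ge2$, it lies between $2$ and $2d$, by Theorem 3 and [3].
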